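# Minimax Regret of Reinforcement Learning with Irreversible Actions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regret guarantees for reinforcement learning on a single trajectory nearly always assume that mistakes can be undone. We remove this assumption. For an arbitrary class of Markov decision processes on a fixed finite space, we define a coefficient that determines the minimax regret up to polylogarithmic factors in the horizon $T$. The benchmark is the optimal value of the initial state, so the learner pays in full for every trap it enters. The result needs no assumptions for discounted regret, and it extends to a fixed horizon whenever the nonzero transition probabilities are bounded below. It implies that every semialgebraic class has a rational regret exponent. For known transitions and a polytope of Bernoulli rewards, we list all possible rates: $O(1)$, $\tilde\Theta(\sqrt T)$, and $\tilde\Theta(T^{1/(2-2^{-m})})$ for $m=0,1,2,\dots$.

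## 1 Introduction

A learner that controls a Markov decision process (MDP) may take actions that cannot be undone. A machine breaks, a supplier leaves the market, or a budget runs out. The theory of regret minimization usually excludes such events, by assuming either resets or a (weakly) communicating MDP [1, 2, 3]. The standard justification is an example with two doors, one leading to permanent reward and the other to permanent loss. If nothing distinguishes the doors, regret is linear.

This example only shows that some model classes are unlearnable. In a structured class, what the learner sees in front of a door can reveal what lies behind it. The learner must then decide how much to pay for information before giving up an option, and it may face several such decisions in a row. Ryabko and Hutter [4] identify traps as the central difficulty of learning in reactive environments. When traps are present, their guarantee is relative to the value that remains after the worst mistake. Sharp rates against the true optimum are known for a few individual problems. To our knowledge, the general question has remained open: *given a class of finite MDPs, what is its minimax regret?*

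In this work, we answer this question up to polylogarithmic factors. We distinguish two kinds of events. Refinements of the learner's estimates happen many times, but they only shrink the set of plausible models. Arrivals at new states can make the problem harder, but they happen at most once per state. This reduces the $T$-round problem to a recursion whose depth does not depend on $T$.

### 1.1 Our Contribution

We make three contributions. First, we define the *race coefficient* and prove that it characterizes the minimax regret of every class (Theorem 1). Transitions and rewards may both be unknown, the class need not be convex or closed, and transition probabilities may be arbitrarily small.

Second, we derive structural consequences. A bounded number of models always accounts for the difficulty of the whole class (Corollary 1). Semialgebraic classes have rational regret exponents, and every rational in $(0,1]$ occurs (Theorem 4).

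Third, we classify the problems with known transitions and polyhedral rewards (Theorem 5). Their exponents are exactly $0$, $\frac12$, and the sequence $1,\frac23,\frac47,\frac8{15},\dots$. This sequence was known from bandits with limited adaptivity. We show that no pattern of irreversible moves, deterministic or random, produces any other exponent.

### 1.2 Related Work

Fruit et al. [5] allow multichain MDPs, but require that the initial state remain reachable. Hutter [6] shows that, for a countable class, the Bayes policy inherits any achievable regret bound up to the inverse prior weight. He does not determine which bounds are achievable. Kosoy [7] studies discounted regret with traps when an advisor is available. Work on multiple-environment MDPs [8, 9] decides which objectives can be met across a finite family of models, without addressing regret rates.

Irreversibility also appears in several bandit problems. Hu and Wei [10] study instance-dependent regret when arms must be used in order. The exponents $1/(2-2^{-m})$ arise in batched bandits [11] and under switching budgets [12]. Ben-Porat and Torkan [13] obtain $\tilde\Theta(T^{2/3})$ regret when under-exposed arms depart. Each level of our lower bound uses a case analysis like that of their Theorem 6: the learner either keeps paying for an option or gives it up while the models are still indistinguishable.

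Finally, the decision-estimation coefficient [14, 15] measures the complexity of general classes when every round or episode starts afresh, and partial monitoring games fall into four regret classes [16, 17]. Neither theory covers lasting changes of state. We borrow Hellinger balls around a reference model from [15], a probability threshold in place of an expectation from [18], sets of known states from [19], and doubling epochs from [1]. Obtaining asymptotic rates from semialgebraic geometry goes back to Bewley and Kohlberg [20].

## 2 Model

There are finite sets of states $S$, state-action pairs $E$, and outcomes $O$. We write $d=|S|$. A pair $e$ is available at a state $s(e)$, and every state has at least one pair. An outcome $o$ specifies a next state $s'(o)$ and a reward $r(o)\in[0,1]$.

A *model* $M$ assigns to each pair a distribution $M(\cdot\mid e)$ over $O$. The learner knows a nonempty class $\mathcal M$ that contains the true model. It starts at $s_1$. In round $t$ it plays a pair $e_t$ available at $s_t$, observes $o_t\sim M(\cdot\mid e_t)$, and moves to $s_{t+1}=s'(o_t)$. There are no resets.

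### 2.1 Regret

Let $T\ge 8d$ be a known horizon and put $\gamma=1-1/T$. Let $V_M$ be the optimal $\gamma$-discounted value function. The minimax regret is

$$R_T(\mathcal M)=\inf_{\text{algorithms}}\ \sup_{M\in\mathcal M}\Big(V_M(s_1)-\mathbb E_M\sum_{t\ge1}\gamma^{t-1}r(o_t)\Big).$$

Equivalently, the interaction lasts a geometric number of rounds with mean $T$. Subsection 5.1 treats exactly $T$ rounds.

The *gap* of a pair is

$$a_M(e)=V_M(s(e))-\sum_oM(o\mid e)\big(r(o)+\gamma V_M(s'(o))\big)\in[0,T].$$

For a given algorithm, let $G_M(n)=\mathbb E_M\sum_{t\le n}a_M(e_t)$. By telescoping, its regret in $M$ equals $\mathbb E_M\sum_t\gamma^{t-1}a_M(e_t)$. We have $\gamma^{t-1}\ge1/2$ for $t\le T/2$, and the rounds after $n$ contribute at most $\gamma^nT$. Hence

$$\tfrac12G_M(\lfloor T/2\rfloor)\ \le\ \text{regret in }M\ \le\ G_M(\lceil T\ln T\rceil)+1.\tag{1}$$

### 2.2 Irreversibility

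Two examples show how irreversible actions affect the rate. Rewards are Bernoulli in both, and Appendix A.8 verifies the stated rates.

**Example 1.** Fix $\beta>0$, and let $x\in[-1,1]$ be unknown. At $s_1$ the learner can repeat a test with mean reward $\frac14+\frac x8$. It can also enter one of two absorbing states, with mean rewards $\frac34\pm\frac18\operatorname{sgn}(x)|x|^\beta$. The minimax regret is $\Theta(T^{2/(2+\beta)})$.

**Example 2.** The states are $0,\dots,m+1$, and the learner starts at $0$. In each round it stays or advances by one. Staying in or entering state $i$ pays with mean $\mu_{i\bmod 2}$, where $(\mu_0,\mu_1)\in[\frac14,\frac34]^2$ is unknown. This is a two-armed bandit with $m+1$ switches. Its minimax regret is $\tilde\Theta(T^{\alpha_m})$, where

$$\alpha_m=\frac1{2-2^{-m}}.$$

### 2.3 Parametric Conventions

We study the dependence on $T$. Through Section 4, the positive constants $c,C$ and those in $O(\cdot)$ depend only on $d$, $|E|$, and $|O|$. In particular, they are uniform over classes. A tilde hides powers of $\log T$.

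## 3 The Race Coefficient

In this section, we define our complexity measure. Subsection 3.1 introduces an auxiliary game, in which the learner tries to make progress before it exhausts a regret budget. Subsection 3.2 sets the prices in this game recursively.

### 3.1 Arenas and Races

Let $\theta_0=8d/T$ and $K=128|E|^{2d}$. Denote the squared Hellinger distance at $e$ by

$$h_e^2(M,P)=1-\sum_o\sqrt{M(o\mid e)P(o\mid e)}.$$

An *arena* is a triple $(U,P,\theta)$. Here $U\subseteq S$, $P$ is any model (possibly outside $\mathcal M$), and $\theta:E\to[\theta_0,1]$. Its *ball* is

$$B=\big\{M\in\mathcal M:\ \min\{1,Kh_e^2(M,P)\}\le\theta(e)\text{ for all }e\big\}.$$

One may think of $U$ as the visited states, $P$ as an estimate, and $1/\theta(e)$ as the number of plays needed to improve the estimate at $e$.

Given an arena and a function $\varphi:E\to[0,1]$, a *race* from $s\in U$ proceeds in steps. A strategy picks a pair $e$ at the current state, and then:

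1. It loses with probability $\varphi(e)$.
2. Otherwise, it wins with probability $\theta(e)$.
3. Otherwise, $o\sim P(\cdot\mid e)$ is drawn. The strategy wins if $s'(o)\notin U$, and continues from $s'(o)$ if not.

A race is a finite MDP that terminates with probability at least $\theta_0$ per step. Hence some deterministic stationary strategy minimizes the probability of losing. The next lemma says that a race is too short to tell the models in the ball apart.

**Lemma 1.** *Fix an arena, $\varphi$, a strategy, and $M\in B$. Drawing the outcomes from $M$ instead of $P$ changes the law of the race by at most $1/(8|E|^d)$ in total variation.*

The proof appears in Appendix A.1.

### 3.2 Prices

Playing a pair has two costs: its gap, and the risk of reaching a state from which learning is hard. The size of this risk depends on the model. We track it with a *weight*, which is a bounded function $w:\mathcal M\to[0,\infty)$.

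**Definition 1.** Set $\psi_0\equiv0$. Given $k\ge1$, a weight $w$, and an arena with ball $B$, let

$$w^{e,o}(M)=w(M)\,M(o\mid e)\,\mathbf 1[M\in B],$$

$$\operatorname{price}(e)=\max\Big\{\sup_{M\in B}w(M)a_M(e),\ \max_{o:\,s'(o)\notin U}\psi_{k-1}\big(s'(o),w^{e,o}\big)\Big\}.$$

The race with *budget* $\rho>0$ uses $\varphi(e)=\min\{1,\operatorname{price}(e)/\rho\}$. Let $\psi_k(s,w)$ be the supremum of the budgets for which, in some arena with $s\in U$, every strategy loses the race from $s$ with probability more than $1/2$. Empty suprema are zero. The *race coefficient* is

$$\Psi_T(\mathcal M)=\psi_d(s_1,\mathbf 1).$$

The probability of losing is nondecreasing in $\varphi$ and is at most $\max_e\varphi(e)/\theta_0$. Induction on $k$ therefore gives the following.

**Observation 1.** *The value $\psi_k(s,w)$ is finite and nondecreasing in both $k$ and $w$. Moreover, $\psi_k(s,bw)=b\,\psi_k(s,w)$ for every $b\ge0$.*

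## 4 Learning

This section proves our main result.

**Theorem 1.** *For every class $\mathcal M$ and every $T\ge8d$,*

$$c\,\Psi_T(\mathcal M)\ \le\ R_T(\mathcal M)\ \le\ C(\log T)^{2d}\big(\Psi_T(\mathcal M)+1\big).$$

It follows from Inequality (1), the upper bound in Subsection 4.1, and the lower bound in Subsection 4.2.

### 4.1 The Algorithm

Let $\rho=\Psi_T(\mathcal M)+1$, $n=\lceil T\ln T\rceil$, and $\lambda=\ln\big(|E|T(n+1)^{|O|+2}\big)$. The learner runs $\mathrm{Race}(\{s_1\},\mathbf 1)$ for $n$ rounds and then plays arbitrarily.

**Algorithm 1: $\mathrm{Race}(U,w)$**

1. Discard all earlier data, and set $k=d-|U|+1$.
2. Start an *epoch*. For each $e$, let $n_e$ be the largest power of two not exceeding its number of plays. Let $P(\cdot\mid e)$ be the empirical distribution of its first $n_e$ outcomes, and let $\theta(e)=\min\{1,\theta_0+K\lambda/n_e\}$. If $e$ is unplayed, take $P(\cdot\mid e)$ uniform and $\theta(e)=1$.
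3. Compute the prices and $\varphi$ for $k$, $w$, the arena $(U,P,\theta)$, and budget $\rho$. Take an optimal stationary strategy for this race.
4. Let $e$ be the strategy's choice. With probability $\varphi(e)$, declare the epoch *lost* and go to Line 2 without playing.
5. Play $e$ and observe $o$.
6. If $s'(o)\notin U$, pass control permanently to $\mathrm{Race}(U\cup\{s'(o)\},w')$, where
$$w'=\min\Big\{w,\ \frac{\rho\,w^{e,o}}{\operatorname{price}(e)+1/n}\Big\}.$$
7. If the number of plays of $e$ is a power of two, go to Line 2. Otherwise, go to Line 2 with probability $\theta(e)$, and to Line 4 with the remaining probability.

Each epoch imitates one race. Line 6 lowers the weight of models under which the new state was unlikely to be reached. The learner can afford more regret in those models from then on.

**Theorem 2.** *The algorithm satisfies $G_M(n)\le C(\log T)^{2d}\rho$ for every $M\in\mathcal M$.*

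**Proof of Theorem 2.** Call $(U,w)$ *valid* if $w\le1$ and $\psi_k(s,w)<\rho$ for all $s\in U$, where $k=d-|U|+1$. The initial call is valid. Line 6 preserves validity. Indeed, for $s\in U$, Observation 1 gives $\psi_{k-1}(s,w')\le\psi_k(s,w)<\rho$. For the new state it gives

$$\psi_{k-1}(s'(o),w')\le\frac{\rho\operatorname{price}(e)}{\operatorname{price}(e)+1/n}<\rho .$$

We prove by induction on $k$ that every valid call, started anywhere in $U$ and run for $n$ rounds, satisfies

$$w(M)G_M(n)\le L_k\rho\quad\text{for all }M,\qquad L_k=O(\log^{2k}T).\tag{2}$$

If $k=1$, then $U=S$ and Line 6 never applies, so we may set $L_0=0$.

Fix $M$ with $w(M)>0$. An epoch of the current call is *clean* if $M$ belongs to its ball and to the balls of all earlier epochs of the call. We use the following proposition, which is proved in Appendix A.2.

**Proposition 1.** *In a valid call, all epochs are clean with probability at least $1-1/(nT)$. The expected number of lost clean epochs is at most $\Lambda=O(\log^2T)$.*

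Let $\Pi$ be the expected total price of the pairs played in clean epochs. An execution of Line 4 loses with probability $\varphi(e)$, and adds an expected price of $(1-\varphi(e))\operatorname{price}(e)\le\rho\varphi(e)$. Therefore $\Pi\le\rho\Lambda$.

We split $w(M)G_M(n)$ into three parts. The rounds from the first unclean epoch onward contribute at most $nT\cdot\frac1{nT}=1$. The rounds in clean epochs contribute at most $\Pi$, because $w(M)a_M(e)\le\operatorname{price}(e)$ there.

The third part comes from a recursive call made in a clean epoch. If it follows $(e,o)$, the induction hypothesis bounds its conditional contribution by

$$L_{k-1}\rho\,\frac{w(M)}{w'(M)}\le L_{k-1}\rho\Big(1+\frac{\operatorname{price}(e)+1/n}{\rho\,M(o\mid e)}\Big).$$

Multiply by $M(o\mid e)$, and sum over the rounds of clean epochs and the possible outcomes that leave $U$. At most one call is made, so the expected total is at most $L_{k-1}\rho\,\big(1+|O|(\Pi+1)/\rho\big)$. Since $\rho\ge1$, Inequality (2) holds with

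$$L_k=1+\Lambda+L_{k-1}\big(1+|O|(\Lambda+1)\big).\qquad\blacksquare$$

### 4.2 Lower Bound

We now show that the coefficient is also necessary, and that few models are needed to witness it.

**Theorem 3.** *If $0<\rho<\Psi_T(\mathcal M)$, there is a set $\mathcal F\subseteq\mathcal M$ of at most $|E|^d$ models such that every algorithm satisfies*

$$\max_{M\in\mathcal F}G_M(\lfloor T/2\rfloor)\ge(16|E|^2)^{-d}\rho .$$

**Proof of Theorem 3.** Let $\tau=\lfloor T/(2d)\rfloor$. We prove the following by induction on $k\le d$. If $0<\rho<\psi_k(s,w)$, there is a set $\mathcal F$ of at most $|E|^k$ models such that every algorithm started at $s$ satisfies

$$\sum_{M\in\mathcal F}w(M)G_M(k\tau)\ge(16|E|)^{-k}\rho.\tag{3}$$

The case $k=0$ is vacuous, and the case $k=d$ gives the theorem.

Take an arena in which every strategy loses the race with budget $\rho$ with probability more than $1/2$. For each pair of positive price, define a nonempty set $\mathcal F_e\subseteq B$ as follows.

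- *Case (a): the first term in the price attains the maximum.* Let $\mathcal F_e$ consist of one model $M\in B$ with $w(M)a_M(e)\ge\operatorname{price}(e)/2$.
- *Case (b): otherwise, an outcome $o$ attains it.* Apply the induction hypothesis to $s'(o)$, $w^{e,o}$, and $\operatorname{price}(e)/2$. Let $\mathcal F_e$ be the resulting set, without the models on which $w^{e,o}$ vanishes.

Put $\mathcal F=\bigcup_e\mathcal F_e$. By averaging, it suffices to prove Inequality (3) for a deterministic algorithm. Use it as a race strategy. The race lasts more than $\tau$ steps with probability at most $(1-\theta_0)^\tau\le\exp(-2)<1/4$. Thus, for some $e$, the strategy loses at $e$ within $\tau$ steps with probability more than $1/(4|E|)$. This pair has positive price.

Let $\mathcal H$ be the set of outcome sequences of length less than $\tau$ that stay in $U$ and after which the algorithm picks $e$. For $\omega\in\mathcal H$, let $P(\omega)$ and $M(\omega)$ be its probabilities under the two models. Let $u(\omega)\le1$ be the probability that neither coin stops the race along $\omega$. Then

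$$\sum_{\omega\in\mathcal H}P(\omega)u(\omega)\varphi(e)>\frac1{4|E|}.$$

For each $M\in\mathcal F_e$, Lemma 1 gives

$$\sum_{\omega\in\mathcal H}\big(P(\omega)-M(\omega)\big)_+u(\omega)\varphi(e)\le\frac1{8|E|^d}.$$

Write $q(\omega)=\min_{M\in\mathcal F_e}M(\omega)$. Since $|\mathcal F_e|\le|E|^{d-1}$, the two displays imply

$$\sum_{\omega\in\mathcal H}q(\omega)\ge\frac1{8|E|\varphi(e)}\ge\frac{\rho}{8|E|\operatorname{price}(e)}.\tag{4}$$

In case (a), the left side of Inequality (4) is at most the expected number of plays of $e$ under $M$ in the first $\tau$ rounds. Hence $w(M)G_M(\tau)\ge\rho/(16|E|)$.

In case (b), the sequences $(\omega,o)$ describe disjoint events, since each ends with the first departure from $U$. Let $G^\omega_M$ refer to the continuation of the algorithm after $(\omega,o)$. Gaps are nonnegative, so

$$\sum_{M\in\mathcal F_e}w(M)G_M(k\tau)\ \ge\ \sum_{\omega\in\mathcal H}q(\omega)\sum_{M\in\mathcal F_e}w^{e,o}(M)\,G_M^\omega\big((k-1)\tau\big).$$

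Each inner sum is at least $(16|E|)^{-(k-1)}\operatorname{price}(e)/2$. Inequality (4) now gives Inequality (3). $\blacksquare$

Theorems 2 and 3 together yield a statement that does not mention the coefficient.

**Corollary 1.** *For every $\mathcal M$ and $T$, some subclass $\mathcal F$ of at most $|E|^d$ models satisfies $R_T(\mathcal M)\le C(\log T)^{2d}\big(R_T(\mathcal F)+1\big)$.*

## 5 Extensions and Further Analysis

We first pass to a fixed horizon, and then determine which rates can occur.

### 5.1 Fixed Horizon

The *fixed-horizon regret* compares the expected undiscounted reward of $T$ rounds with the optimal $T$-round value of $s_1$.

We use standard facts about finite MDPs [21, Chapter 9]. Let $g_M(s)$ be the optimal long-run average reward from $s$. Some deterministic stationary policy attains it at all states, and

$$\Delta_M(e):=g_M(s(e))-\sum_oM(o\mid e)\,g_M(s'(o))\ge0 .$$

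Let $H(\mathcal M)$ be the least $H$ such that, for all models, states, and horizons $T$, both $V_M(s)$ and the optimal $T$-round value of $s$ lie within $H$ of $Tg_M(s)$. It plays the role of the bias span.

**Proposition 2.** *The fixed-horizon regret of any algorithm in $M$ lies between $\frac12G_M(\lfloor T/2\rfloor)-4H(\mathcal M)$ and $G_M(T)+4H(\mathcal M)$. Consequently, both bounds of Theorem 1 hold for fixed-horizon regret up to an additive $4H(\mathcal M)$.*

**Proposition 3.** *If every nonzero next-state probability in $\mathcal M$ is at least $p_0$, then $H(\mathcal M)\le2(1+1/p_0)^d$.*

The proofs appear in Appendices A.3 and A.4. Proposition 3 does not require the learner to know which transitions are possible.

### 5.2 Semialgebraic Classes

A class is *semialgebraic* if it is defined by a finite Boolean combination of polynomial inequalities in the numbers $M(o\mid e)$. Finite classes, polytopes, and the usual linear mixture and factored classes are examples. From here on, constants may depend on the class.

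**Theorem 4.** *Every semialgebraic class has a rational $\alpha\in[0,1]$ such that $R_T(\mathcal M)+1=\tilde\Theta(T^\alpha)$. If the class and the rewards are specified with rational coefficients, then $\alpha$ is computable. Every rational $\alpha\in(0,1]$ occurs.*

**Proof of Theorem 4.** We use two facts [22]. Sets defined by first-order formulas over the real field are semialgebraic, and sentences with rational coefficients are decidable. A semialgebraic function of one variable is either eventually zero or asymptotic to $bT^\alpha$ with $b\ne0$ and $\alpha$ rational.

Treat $T$ as a real variable. The Bellman equation makes $a_M(e)$ semialgebraic in $(M,T)$. Every weight that arises in Definition 1 is a product of at most $d$ factors $M(o_i\mid e_i)\mathbf 1[M\in B_i]$, and each ball is described by finitely many reals. The probability that a stationary strategy loses is the unique solution of a linear system. By induction on $k$, the value $\psi_k$ is semialgebraic in $T$ and the parameters of these balls.

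Hence $\Psi_T+1=\Theta(T^\alpha)$ for a rational $\alpha\ge0$. Theorem 1 transfers this rate to $R_T+1$, and $R_T\le T$ gives $\alpha\le1$. For each rational $\alpha$, the statement $\Psi_T+1=\Theta(T^\alpha)$ is a first-order sentence, so enumeration finds the exponent. Example 1 realizes every rational in $(0,1)$, and deleting its test gives $\alpha=1$. $\blacksquare$

### 5.3 Known Transitions

Call a class *polyhedral* if:

- all its models share one next-state kernel;
- rewards are Bernoulli and independent of the next state, with $O=S\times\{0,1\}$; and
- the vectors of mean rewards form a compact convex polytope in $(0,1)^E$.

The kernel is arbitrary, and the polytope may couple the rewards of different pairs.

**Theorem 5.** *The minimax regret of a polyhedral class is $O(1)$, $\tilde\Theta(\sqrt T)$, or $\tilde\Theta(T^{\alpha_m})$ for an integer $m\ge0$. The case is the same for discounted and fixed-horizon regret, and every case occurs.*

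For the proof, we describe the coefficient combinatorially. A *loop* $\ell$ is the set of pairs that a deterministic stationary policy plays on one of its recurrent classes. Let $\nu_\ell$ be its stationary distribution on pairs, and let $\mu_M(e)$ be the mean reward of $e$. For a set of models $\mathcal F$, define

$$\Delta_M(\ell)=\sum_e\nu_\ell(e)\big(g_M(s(e))-\mu_M(e)\big)\in[0,1],$$

$$D_\ell(\mathcal F)=\sup_{M,M'\in\mathcal F}\ \max_{e\in\ell}|\mu_M(e)-\mu_{M'}(e)|.$$

An *exit* is a pair that lies in no loop. The *zones* are the blocks of the finest partition of $S$ in which every loop lies within one block. Pairs that are not exits stay in their zone, and they connect any two of its states.

**Definition 2.** An *obstruction of strength $\rho$* is a finite rooted tree. Each node $v$ carries a zone $z_v$ and a finite nonempty set $\mathcal F_v\subseteq\mathcal M$, subject to two conditions.

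1. Each loop $\ell$ in $z_v$ has a *witness* $M\in\mathcal F_v$ with $\Delta_M(\ell)\ge\rho\max\{1/T,\,D_\ell(\mathcal F_v)^2\}$.
2. Each exit $e$ available in $z_v$ has either a witness $M\in\mathcal F_v$ with $\Delta_M(e)\ge\rho/T$, or a child $u$ such that $\mathcal F_u\subseteq\mathcal F_v$ and $z_u$ contains a possible successor of $e$. There are no other children.

Let $\sigma(z,B)$ be the supremum of the strengths of obstructions whose root has zone $z$ and a set contained in $B$.

If a zone repeats along a branch, we can replace the subtree of the upper node by that of the lower node. We therefore assume that zones never repeat, so only finitely many tree shapes occur.

**Proof of Theorem 5.** We use three lemmas, proved in Appendices A.5–A.7. Let $\sigma_T=\sigma(z,\mathcal M)$, where $z$ is the zone of $s_1$.

**Lemma 2.** *For a polyhedral class, $\Psi_T+1=\Theta(\sigma_T+1)$.*

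**Lemma 3.** *Let $Q$ be a nonempty polytope and $J$ a finite nonempty set. For $j\in J$, let $f_j:Q\to[0,1]$ be affine, and let $D_j$ be a maximum of finitely many absolute values of linear forms. Then*

$$\Phi(T)=\max_{X\in Q}\ \min_{j\in J}\ \frac{f_j(X)}{\max\{1/T,\,D_j(X)^2\}}$$

*is either $O(\sqrt T)$ or $\Theta(T^{\alpha_m})$ for an integer $m\ge0$.*

**Lemma 4.** *If $g_M(s_1)$ is affine in $\mu_M$ on a polyhedral class, both minimax regrets are $O(1)$. Otherwise, both are $\Omega(\sqrt T)$.*

The average reward of a fixed policy is linear in $\mu_M$. The class is therefore covered by finitely many polytopes, called cells, on each of which one policy is optimal at all states. All the functions $\Delta_M(e)$ and $\Delta_M(\ell)$ are affine on a cell.

In an obstruction, we may shrink each $\mathcal F_v$ to the witnesses used in the subtree of $v$. Fix the shape of the tree and a cell for each witness, and let $X$ list the witnesses' reward vectors. The best strength for this choice has the form $\Phi(T)$, where $Q$ is the product of the cells and $D_j=0$ for witnesses of exits.

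Thus $\sigma_T$ is a maximum of finitely many such functions. By Lemma 3, it is $O(\sqrt T)$ or $\Theta(T^{\alpha_m})$. Lemma 2, Theorem 1, and Propositions 2 and 3 transfer this to both regrets. Lemma 4 splits the first case into $O(1)$ and $\tilde\Theta(\sqrt T)$.

A single model, an ordinary two-armed bandit, and Example 2 realize all the cases. $\blacksquare$

## 6 Discussion

We characterized how minimax regret grows with the horizon for arbitrary classes of finite MDPs, and classified the polyhedral case. Three questions remain.

First, our constants are exponential in the size of the MDP, the power of the logarithm grows with $d$, and we do not claim that Algorithm 1 is efficient. The right dependence on these parameters is open.

Second, our fixed-horizon result carries the additive term $H(\mathcal M)$, which can be infinite when transitions are arbitrarily rare. For such classes we characterize only discounted regret.

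Third, our recursion counts visited states. Infinite state spaces would need another way to bound the number of irreversible events.

## A Proofs

### A.1 Proof of Lemma 1

Consider a modified race whose third step draws $o$ with probability $\sqrt{P(o\mid e)M(o\mid e)}$ and *aborts* with the remaining probability $h_e^2(M,P)$. It ends almost surely. The probability of each non-aborted transcript is the geometric mean of its probabilities under $P$ and $M$. Hence the squared Hellinger distance between the two laws equals the probability of aborting.

Given that a step passes the first coin, it aborts with probability $(1-\theta(e))h_e^2(M,P)\le\theta(e)/K$. It wins by the second coin with probability $\theta(e)$. Summing over steps shows that the probability of aborting is at most $1/K$. The total variation distance is therefore at most $\sqrt{2/K}=1/(8|E|^d)$. $\blacksquare$

### A.2 Proof of Proposition 1

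The empirical distribution $\hat p$ of $j$ independent samples from a distribution $p$ on $O$ satisfies

$$\Pr\big[\mathrm{KL}(\hat p\,\|\,p)>\lambda/j\big]\le(j+1)^{|O|}\exp(-\lambda)$$

[23, Theorem 11.2.1]. Squared Hellinger distance is at most KL divergence. A union bound over pairs and $j\le n$ proves the first claim.

By validity, the strategy in Line 3 loses its race with probability at most $1/2$. In particular, each epoch plays a round with probability at least $1/2$, so the algorithm does not stall. In a clean epoch, Lemma 1 bounds the probability of losing under $M$ by $5/8$. Ending an epoch early, at a power of two or after round $n$, only lowers this probability. Hence the expected number of lost clean epochs is at most $5/3$ times the expected number of epochs that are not lost.

An epoch that is not lost ends in one of three ways. The call may end, which happens once. A count may reach a power of two, which happens at most $|E|(1+\log_2n)$ times. Finally, the coin in Line 7 may succeed. At the $j$th play of $e$, for $j\ge2$, we have $\theta(e)\le\theta_0+2K\lambda/(j-1)$. The expected number of successes is thus at most

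$$n\theta_0+|E|\big(1+2K\lambda(1+\ln n)\big)=O(\log^2T).\qquad\blacksquare$$

### A.3 Proof of Proposition 2

Write $H=H(\mathcal M)$ and $g_t=\mathbb E_M\,g_M(s_t)$, which is nonincreasing in $t$. Let $Y_j$ be the expected reward of the first $j$ rounds, and let $F$ be the fixed-horizon regret. Summing the definition of the gaps gives, for $j\le T$,

$$\Big|\,G_M(j)-T(g_1-g_{j+1})-\sum_{t\le j}g_{t+1}+Y_j\Big|\le3H .$$

For $j=T$ this yields $G_M(T)\ge Tg_1-Y_T-3H\ge F-4H$.

For $j=\lfloor T/2\rfloor$, put $u=jg_1-Y_j\ge-H$ and $v=g_1-g_{j+1}\ge0$. Since $Y_T\le Y_j+(T-j)g_{j+1}+H$, we have $F\ge u+Tv/2-2H$. Therefore

$$G_M(j)\le Tv+u+3H\le2F+8H.$$

Theorems 2 and 3 give the final claim. $\blacksquare$

### A.4 Proof of Proposition 3

Fix a model, and define its loops and $\Delta_M(\ell)$ as in Subsection 5.3. For $x\in\mathbb R_+^E$, the outflow of a state is the mass of its pairs. Its inflow is $\sum_ex(e)\Pr[e\text{ leads to it}]$. The *imbalance* of $x$ is the $\ell_1$ distance between the outflow and inflow vectors.

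Let $x$ be the vector of expected play counts of any algorithm started at $s$, either discounted or over $T$ rounds. It has mass $T$ and imbalance at most $2$. Repeatedly subtract maximal multiples of loops to get $x=\sum_\ell b_\ell\nu_\ell+y$, where $b_\ell\ge0$, $y\ge0$, and the support of $y$ contains no loop. The imbalance of $y$ equals that of $x$.

We can order the states so that every pair in the support of $y$ has a possible successor earlier than its own state. Indeed, suppose that the greedy construction of this order stops. Then every remaining state has a supported pair whose successors all remain, and these pairs contain a loop.

Let $y_i$ be the total outflow of the first $i$ states under $y$. Comparing their inflow and outflow gives $p_0(y_{i+1}-y_i)\le y_i+2$. Hence $\|y\|_1\le2(1+1/p_0)^d$.

The expected reward is within $\|y\|_1$ of

$$\sum_ex(e)g_M(s(e))-\sum_\ell b_\ell\Delta_M(\ell).$$

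This expression is at most $Tg_M(s)$, with equality for a deterministic stationary policy that attains $g_M$ at all states. $\blacksquare$

### A.5 Proof of Lemma 2

In a polyhedral class, $h_e(M,M')=\Theta(|\mu_M(e)-\mu_{M'}(e)|)$, and every possible outcome has probability $\Omega(1)$. Proposition 3 gives $V_M=Tg_M+O(1)$. Together with the stationarity of $\nu_\ell$, this yields

$$a_M(e)=T\Delta_M(e)+O(1),\qquad\sum_e\nu_\ell(e)a_M(e)=\Delta_M(\ell)+O(1/T).\tag{5}$$

On a loop, the nonnegative numbers $\Delta_M(e)$ have $\nu_\ell$-average zero, so they all vanish.

There are finitely many deterministic stationary policies. Each reaches a recurrent class, and then any given pair of the corresponding loop, in $O(1)$ expected steps. We write $\theta_\ell=\max_{e\in\ell}\theta(e)$.

**Upper bound.** We show by induction on $k$ that, for every $B_0\subseteq\mathcal M$ and every state $s$ in a zone $z$,

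$$\psi_k(s,\mathbf 1_{B_0})\le C_k\big(\sigma(z,B_0)+1\big).$$

Put $b=\sigma(z,B_0)+1$. Take any arena with $s\in U$, and let $B'=B\cap B_0$. If $B'$ is empty, all prices vanish. Otherwise, call a zone $z'$ *open* if $\sigma(z',B')<b$. The zone $z$ is open.

Every open zone has one of the following targets:

- a loop $\ell$ with $\Delta_M(\ell)<b\max\{1/T,D_\ell(B')^2\}$ for all $M\in B'$; or
- an exit $e$ with $\Delta_M(e)<b/T$ for all $M\in B'$, whose possible successors all lie in open zones.

If it had neither, we could combine the violating models with obstructions for the non-open successors. This would give obstructions of strength arbitrarily close to $b$, contradicting openness.

Consider a deterministic stationary strategy that, in each open zone, moves to a fixed target through non-exit pairs and then plays it. Draw outcomes from a model in $B'$. The strategy stays in open zones, and the only recurrent classes it can reach are target loops. By Equation (5) and the induction hypothesis, every pair it plays has price $O(b)$.

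Within $O(1)$ expected steps, the race either ends or enters a target loop $\ell$ that lies inside $U$. On such a loop, the recursive terms in the prices vanish. By Equation (5), the nonnegativity of the gaps, and the definition of the ball, its prices are

$$O\big(b\max\{1/T,D_\ell(B')^2\}\big)=O(b\,\theta_\ell).$$

The race then lasts $O(1/\theta_\ell)$ further steps in expectation. So with budget $C_kb$, the strategy loses with probability $O(1/C_k)$, which is at most $1/4$ for large $C_k$. By Lemma 1, it loses with probability less than $1/2$ under $P$. This completes the induction.

**Lower bound.** Take an obstruction whose strength $\rho$ exceeds a sufficiently large constant. We show by induction that $\psi_k(s,\mathbf 1_{\mathcal F_v})\ge c_k\rho$ whenever $s\in z_v$ and the subtree of $v$ has at most $k$ levels. The whole tree has at most $d$ levels, so this suffices.

Use the arena with $U=z_v$, any $P\in\mathcal F_v$, and

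$$\theta(e)=\min\Big\{1,\ \theta_0+K\max_{M\in\mathcal F_v}h_e^2(M,P)\Big\}.$$

Its ball contains $\mathcal F_v$. Every exit of $z_v$ has price $\Omega(\rho)$. For an exit with a witness, this follows from Equation (5). For an exit with a child, it follows from the induction hypothesis and Observation 1, since the child's zone is disjoint from $U$. Hence, with budget $c_k\rho$ and $c_k$ small, picking an exit loses at once.

For a loop $\ell$ in $z_v$ with witness $M$, Definition 2 gives $\theta_\ell=O(\Delta_M(\ell)/\rho)=O(1/\rho)$. Since $\Delta_M(\ell)\ge\rho/T$, Equation (5) provides a pair $e\in\ell$ with price at least $\Delta_M(\ell)/2$. For this pair, $\varphi(e)=\Omega(\min\{1,\theta_\ell/c_k\})$.

Now consider any deterministic stationary strategy. It can win only by the second coin. Before it reaches an exit or a recurrent class, this happens with probability $O(1/\rho)$. After it enters a recurrent class with loop $\ell$, this happens with probability $O(\theta_\ell/\varphi(e))=O(1/\rho+c_k)$. For large $\rho$ and small $c_k$, the total is less than $1/2$. $\blacksquare$

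### A.6 Proof of Lemma 3

Set $J_0=J$, and define

$$Q_i=\{X\in Q:D_j(X)=0\text{ for all }j\in J_i\},\qquad J_{i+1}=\{j\in J_i:f_j\equiv0\text{ on }Q_i\}.$$

If $Q_0$ is empty, then $\max_jD_j$ is bounded away from zero on $Q$, and $\Phi=O(1)$. Otherwise every $Q_i$ is nonempty. For $\rho\ge1$, write $\varepsilon_i=\rho^{2^{-i}-1}$. This sequence is nonincreasing, with $\varepsilon_0=1$ and $\varepsilon_i=\rho\,\varepsilon_{i+1}^2$.

**Upper bound.** Suppose that $X$ attains a value $\rho\ge1$. For nonempty $J_i$, put $b_i=\max_{j\in J_i}f_j(X)$. Hoffman's bound [24] states that the distance to a fixed nonempty polyhedron is at most a constant times the largest violation of its defining inequalities. Hence

$$\operatorname{dist}(X,Q_i)=O\Big(\max_{j\in J_i}D_j(X)\Big)=O\big(\sqrt{b_i/\rho}\big).$$

The functions indexed by $J_{i+1}$ vanish on $Q_i$, so $b_{i+1}\le C\sqrt{b_i/\rho}$. One constant $C\ge1$ works for all $i$, because $J$ has finitely many subsets. Induction gives $b_i\le C^2\varepsilon_i$. Since $\rho\le Tb_i$, we obtain

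$$\rho^{\,2-2^{-i}}\le C^2T\quad\text{whenever }J_i\ne\emptyset .$$

If no $J_i$ is empty, letting $i\to\infty$ gives $\Phi=O(\sqrt T)$. Otherwise, let $m$ be the last index with $J_m\neq\emptyset$. Then $\Phi=O(T^{\alpha_m})$.

**Lower bound in the second case.** For each $i\le m$, averaging gives a point $X_i\in Q_i$ with $f_j(X_i)>0$ for all $j\in J_i\setminus J_{i+1}$. These points do not depend on $T$. Take $\rho=T^{\alpha_m}$, so that $\varepsilon_m=\rho/T$, and let

$$X=\frac{\sum_{i\le m}\varepsilon_iX_i}{\sum_{i\le m}\varepsilon_i}.$$

Consider $j\in J_i\setminus J_{i+1}$. Since $f_j$ is affine and nonnegative, $f_j(X)=\Omega(\varepsilon_i)$. Since $D_j$ is a seminorm that vanishes at $X_0,\dots,X_i$, we have $D_j(X)=O(\varepsilon_{i+1})$. Therefore $\max\{1/T,D_j(X)^2\}=O(\varepsilon_i/\rho)$, and $\Phi=\Omega(\rho)$. $\blacksquare$

### A.7 Proof of Lemma 4

Write $g(\mu)$ for the optimal average reward from $s_1$. It is a maximum of finitely many linear functions. If it is affine on the class, a stationary policy that is optimal at a relative interior point is optimal from $s_1$ throughout the class. Its regret is $O(1)$ by Proposition 3, applied both to the MDP and to its restriction to this policy.

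Otherwise, $g$ has a kink inside some segment of the class. That is, there are $\mu$ and $v$ such that, for all small $\eta>0$,

$$g(\mu+\eta v)+g(\mu-\eta v)-2g(\mu)\ge c\eta .$$

Let $x^\pm$ be an algorithm's expected play counts under $\mu\pm\eta v$, discounted or over $T$ rounds. The kernel is common to all models, so these counts are also achievable under $\mu$. Thus $\langle x^\pm,\mu\rangle\le Tg(\mu)+O(1)$, and the two regrets sum to at least

$$c\eta T-\eta\langle x^+-x^-,v\rangle-O(1).$$

By the chain rule and Pinsker's inequality, the laws of the first $t$ rounds differ by $O(\eta\sqrt t)$ in total variation. Hence $\|x^+-x^-\|_1=O(\eta T^{3/2})$. Taking $\eta$ to be a small constant multiple of $T^{-1/2}$ gives $\Omega(\sqrt T)$. $\blacksquare$

### A.8 Proofs for the Examples

**Example 1.** Let $j=\lceil T^{2/(2+\beta)}\rceil$. Test $j$ times, and then choose an absorbing state by the sign of the estimate of $x$. By Hoeffding's inequality, the regret is

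$$O\big(j+T|x|^\beta\exp(-cjx^2)\big)=O\big(j+Tj^{-\beta/2}\big)=O(j).$$

Conversely, take $x=\pm\kappa/\sqrt j$ for a small constant $\kappa$. The laws of the first $j$ test results differ by at most $1/4$ in total variation. So in one of the two models, with constant probability, the algorithm either tests $j$ times or enters the wrong absorbing state within $j$ rounds. Both events cost $\Omega(j)$.

**Example 2.** Simchi-Levi and Xu [12] give an algorithm for two arms and $m+1$ switches with fixed-horizon regret $\tilde O(T^{\alpha_m})$. Theorem 1 and Propositions 2 and 3 transfer this bound to discounted regret.

For the lower bound, take $\rho=T^{\alpha_m}$ and $\varepsilon_i$ as in Appendix A.6. We build an obstruction that is a path through the zones $\{0\},\dots,\{m\}$, where each node carries the witnesses of its subtree.

- The witness for the loop at $i$ has $\mu_{i\bmod2}=\frac12$ and $\mu_{(i+1)\bmod2}=\frac12+\frac{\varepsilon_i}4$.
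- The witness for the exit from $m$ has $\mu_{m\bmod2}=\frac12$ and $\mu_{(m+1)\bmod2}=\frac12-\frac{\varepsilon_m}4$.

The loop at $i$ has $\Delta=\varepsilon_i/4$ and $D\le\varepsilon_{i+1}/4$. The final exit has $\Delta=\rho/(4T)$. The obstruction thus has strength $\rho/4$, and Lemma 2 and Theorem 1 give regret $\Omega(T^{\alpha_m})$. $\blacksquare$
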